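# The exact resolution limit of a random linear array with a fixed number of antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear array of $M$ randomly placed antennas takes one snapshot of $K$ sources on a grid of $N$ directions, with an aperture of $N$ half-wavelengths. We ask how fine the grid can be made when $K$ and $M$ are fixed. For every $M$ above a threshold $M_0(K)$, which we do not optimize, we give answers that are exact up to factors depending only on $K$ and $M$. At signal-to-noise ratio $\rho\ge1$, the worst-case squared $\ell_2$ support error, averaged over the array, has order $N^2\min\{1,N\rho^{-(M-1)/(4K-2)}\}$. This error tends to zero in probability if and only if $\rho$ grows faster than $N^{(4K-2)/(M-1)}\log N$, and no placement of the antennas lowers this power of $N$. The main step is an inverse theorem: the scenes that a random array nearly confuses lie on dilated copies of bounded integer patterns.**

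## I. Introduction

Estimating the direction of arrival (DOA) of a few sources is a basic task for an antenna array. Sparsity allows the antennas to be spread thinly over a large aperture, which turns the task into support recovery from Fourier measurements. Weng and Wang [1] studied this problem for independent, uniformly placed antennas. Following Hormati et al. [2], they measure the error by the $\ell_2$ distance between ordered index vectors. They state that order $K\log(N-K)$ antennas suffice at a fixed signal-to-noise ratio (SNR). They also remark that, for a given number of antennas, a finer grid makes recovery less likely.

We determine this trade-off. Fix $K$ and $M\ge M_0(K)$, and put

$$\kappa=\frac{M-1}{2K-1}.$$

Let $d_{\min}$ be the least distance between the noiseless outputs of two scenes with different supports, and let $\theta_{\min}$ be the smallest allowed amplitude. We prove that, for $N\ge2K$ and $0<t\le1$,

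$$\mathrm P(d_{\min}\le t\,\theta_{\min})\asymp\min\{1,Nt^{\kappa}\},\tag{1}$$

with constants depending only on $K$ and $M$. Every array has $d_{\min}=O(\theta_{\min}N^{-1/\kappa})$, so the random array is optimal up to a constant factor. The statements on the support error follow from the two halves of the proof of (1).

Restricted isometry theorems for random Fourier rows [3], including the recent bound of order $K\log(2K)\log(2eN/K)$ in [4], need $M$ to grow with $N$. The exponent $2K-1$ is familiar from super-resolution with a filled aperture [5]–[7], and we borrow the binomial test vector of that literature. Random Vandermonde matrices have been studied for consecutive columns and growing dimensions [8], whereas here the worst columns are chosen after the array is drawn.

The closest tool is the Turán–Nazarov inequality [9]. It shows that one normalized $2K$-term polynomial is below $t$ on a set of measure $O(t^{1/(2K-1)})$. A union bound over supports then gives $N^{2K-1}$ where (1) has $N$, and handling the unknown coefficients costs further antennas. We combine Nazarov's method of removing terms by differentiation with a count of supports by Freiman dimension, an idea used by Green [10]. This gives the exponent approximately. Most of the work lies in classifying the cases of near equality, which removes every loss. To our knowledge, neither the exact exponent nor the law (1) has appeared before.

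Section II gives the model. Section III proves the necessary conditions, and Section IV proves the matching sufficient conditions. Section V concludes.

## II. Problem Formulation

Write $e(u)=e^{2\pi iu}$, $[N]=\{0,\dots,N-1\}$ and $L=2K$. Let $\|u\|_{\mathbb T}$ be the distance from $u$ to $\mathbb Z$. We assume $N\ge L$ and $M\ge4$. Antenna $m$ lies $Nx_m$ half-wavelengths from the origin and receives

$$y_m=\sum_{n\in[N]}\theta_n e(nx_m)+z_m,\qquad \mathbf z\sim\mathcal{CN}(0,\sigma^2\mathbf I).$$

We write $\mathbf y=\mathcal F\boldsymbol\theta+\mathbf z$. Up to a known unit factor in each row, this is the model of [1]. In the *random array* the $x_m$ are independent and uniform on $[0,1]$. In an arbitrary array they are any real numbers.

A *scene* is a vector $\boldsymbol\theta\in\mathbb C^N$ with exactly $K$ nonzero entries, each of modulus at least $\theta_{\min}$. The vector $\mathbf s(\boldsymbol\theta)$ lists its support in increasing order, and $\rho=\theta_{\min}^2/\sigma^2$. An estimator $\hat{\mathbf s}$ may depend on the array and need not be unbiased. Its worst-case error is

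$$R=\sup_{\boldsymbol\theta}\mathbb E_{\mathbf z}\|\hat{\mathbf s}-\mathbf s(\boldsymbol\theta)\|^2 .$$

Recovery is *reliable* if $R\to0$ as $N\to\infty$. For the random array, $R$ is a random variable. The maximum likelihood (ML) estimator selects the $K$ columns whose span is closest to $\mathbf y$.

For $f(x)=\sum_n c_ne(nx)$, put $\|f\|=\sum|c_n|$. Call $f$ *$t$-small* if it has at most $L$ terms, all with frequencies in $[N]$, and

$$\|f\|=1,\qquad \max_m|f(x_m)|\le t.$$

Let $\mu$ be the least $t$ for which such an $f$ exists. Up to factors depending on $K$ and $M$, it is the least singular value among all $M\times L$ submatrices of $\mathcal F$. Clearly $d_{\min}\ge\theta_{\min}\mu$.

Positive constants $C,c$ depend only on $K$. Constants $C_M,c_M$ may also depend on $M$.

## III. Necessary Condition

The obstruction is a pair of scenes on one arithmetic progression. Put

$$J=\Big\lfloor\frac{N-1}{L-1}\Big\rfloor\ge\frac N{2L},\qquad \delta_q=\max_m\|q(x_m-x_1)\|_{\mathbb T}.$$

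**Lemma III.1.** *Let $1\le q\le J$ and $t\ge\sqrt M(2\pi\delta_q)^{L-1}$. Then $d_{\min}\le t\theta_{\min}$, and every estimator has $R\ge q^2e^{-\rho t^2}/16$.*

*Proof:* Expand $\theta_{\min}(1-e(q(x-x_1)))^{L-1}$. Let $\boldsymbol\theta$ consist of its first $K$ terms and $-\boldsymbol\theta'$ of its last $K$ terms. Both are scenes. They satisfy $\|\mathcal F(\boldsymbol\theta-\boldsymbol\theta')\|\le t\theta_{\min}$ and $\|\mathbf s-\mathbf s'\|\ge q$.

The Kullback–Leibler divergence $D_{\rm KL}$ between the two laws of $\mathbf y$ is at most $\rho t^2$. The Bretagnolle–Huber inequality [11, Lemma 2.6] says that the two error probabilities of any test sum to at least $\frac12e^{-D_{\rm KL}}$. Apply it to the test that picks the support nearer to $\hat{\mathbf s}$. When this test errs, the squared error is at least $q^2/4$. ∎

**Theorem III.1.** *For every array and every estimator,*

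$$d_{\min}\le C_M\theta_{\min}N^{-1/\kappa},\qquad R\ge\tfrac1{16}\exp(-C_M\rho N^{-2/\kappa}).$$

*Proof:* Dirichlet's theorem on simultaneous approximation [12] gives $1\le q\le J$ with $\delta_q\le J^{-1/(M-1)}$. Apply Lemma III.1. ∎

For the $\ell_2$ error we want $q$ of order $N$. The next estimate will also be used in Section IV.

**Lemma III.2.** *Let $1\le q'\le q$, $a=q/\gcd(q,q')$ and $0<\delta\le1/4$. The set of $x\in[0,1]$ with $\|qx\|_{\mathbb T}\le\delta$ and $\|q'x\|_{\mathbb T}\le\delta$ has measure at most $8\delta^2+2\delta/a$.*

*Proof:* We may divide $q$ and $q'$ by their greatest common divisor, so that $q=a$. Then $x$ is within $\delta/a$ of some $k/a$ with $\|q'k/a\|_{\mathbb T}\le2\delta$. At most $4\delta a+1$ residues $k$ qualify. ∎

**Theorem III.2.** *Let $0<t\le1$. With probability at least $c_M\min\{1,Nt^\kappa\}$, the random array has $d_{\min}\le t\theta_{\min}$ and every estimator has $R\ge cN^2e^{-\rho t^2}$.*

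*Proof:* Define $\delta$ by $\sqrt M(2\pi\delta)^{L-1}=t$, and let $Z$ count the integers $q\in(J/2,J]$ with $\delta_q\le\delta$. The $M-1$ differences $x_m-x_1$ are independent and uniform modulo one. Hence

$$\mathbb EZ\ge\tfrac J2(2\delta)^{M-1}\ge c_MNt^\kappa.$$

For each $q$, at most $a$ integers $q'\le q$ give the value $a$ in Lemma III.2. Since $M\ge4$,

$$\mathbb EZ^2\le C_M\Big(J^2\delta^{2(M-1)}+J\delta^{M-1}\sum_{a\ge1}a^{2-M}\Big)\le C_M\big((\mathbb EZ)^2+\mathbb EZ\big).$$

Thus $\mathrm P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c_M\min\{1,\mathbb EZ\}$. Lemma III.1 finishes the proof. ∎

## IV. Sufficient Condition

We now bound $\mathrm P(\mu\le t)$. Write

$$t=B^{-(L-1)},\qquad \epsilon=B^{-L},\qquad \tau=C_0/M,$$

where $C_0=C_0(K)$ is fixed in Lemma IV.2. Constants in $O(\cdot)$ depend only on $K$. We first take $M\ge M_0(K)$, so that the finitely many quantities $O(\tau)$ below are as small as needed. We then assume $B^M\ge N$ and $B\ge B_0(K,M)$, so that all constants and powers of $\log B$ that occur are at most $B^{\tau/2}$.

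### A. Typical arrays

Let $T\subset[N]$ with $2\le|T|\le L$. We work on the torus $(\mathbb R/\mathbb Z)^T$, with coordinates $u_n$. A *linear form* is a sum $\sum a_ne(u_n)$. A *quadratic form* is a sum $\sum a_{nn'}e(u_n-u_{n'})$, which includes the constants. Evaluating a form at $x$ means setting $u_n=nx$.

Put $[P]=|P|+\epsilon$ for a linear form and $[P]=|P|+\epsilon^2$ for a quadratic form. For $\ell\in\mathbb R^T$, let $\partial_\ell$ be $(2\pi i)^{-1}$ times the derivative in direction $\ell$. On a linear form it multiplies $a_n$ by $\ell(n)$.

Fix a constant $C_*(K)$ large enough to cover the functions used below. A *test function* is a sum of at most $C_*$ products, each of at most $C_*$ factors

$$(|P_1|+\dots+|P_r|+\epsilon^2)^{\pm1},\qquad r\le C_*,$$

where the $P_i$ are forms with coefficients bounded by $C_*$. Define

$$\langle\Phi\rangle=\frac1M\sum_m\log_B\Phi(x_m),\qquad \nu(P)=-\big\langle[P]\big\rangle .$$

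Thus $P$ has size $B^{-\nu(P)}$ on the array, in geometric mean. Multiplying $P$ by a factor between $c$ and $C$ changes $\nu(P)$ by at most $\tau$. We use such rescalings without comment.

Let $H=\lceil B^{C_1}\rceil$, where $C_1(K)$ is fixed in Lemma IV.2. A *relation* of $T$ is a vector $\mathbf r\in\mathbb Z^T$ with

$$\|\mathbf r\|_\infty\le H,\qquad \sum r_n=\sum nr_n=0.$$

Let $V(T)\subset\mathbb R^T$ be the orthogonal complement of all relations, and put $d(T)=\dim V(T)-1$. Let $G(T)$ be the image of $V(T)$ in the torus, with its Haar probability measure. We need three facts.

1. $V(T)$ contains the affine functions of $n$. So $d(T)\ge1$, with equality exactly when it contains nothing else.
2. For $T'\subset T$, restriction maps $V(T)$ into $V(T')$. If $d(T')=1$, this map is onto. A function of the coordinates in $T'$ then has the same integral over $G(T)$ and $G(T')$.
3. Every $p$-dimensional subspace of $\mathbb R^T$ has a basis $\ell_1,\dots,\ell_p$ and points $v_1,\dots,v_p\in T$ such that $\|\ell_i\|_\infty\le1$, $\ell_i(v_i)=1$, and $\ell_i(v_j)=0$ for $j\ne i$. To see this, choose a minor of largest modulus in any basis matrix and use Cramer's rule.

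**Lemma IV.1.** *Let $P$ be a form with coefficients $O(1)$, and let $\ell\in V(T)$ satisfy $\|\ell\|_\infty\le L$. Suppose $\Psi>0$ varies by at most a constant factor on each segment $\{\mathbf u+v\ell:0\le v\le1\}$. Then*

$$\int_{G(T)}\frac{[\partial_\ell P]}{[P]}\,\Psi\le C\log B\int_{G(T)}\Psi .$$

*Proof:* By translation invariance, it suffices to bound the mean of $[\partial_\ell P]/[P]$ on each segment by $C\log B$.

Let $p(v)$ be the real or imaginary part of $P(\mathbf u+v\ell)$. Then $p'$ solves a monic linear differential equation of some order $r\le2L^2$, with bounded constant coefficients. If $p'$ has $r$ zeros in an interval of length $\delta$, Rolle's theorem gives $\sup|p^{(i+1)}|\le\delta^{r-i}\sup|p^{(r+1)}|$ there for $i<r$. For a small constant $\delta$, the equation then forces $p'\equiv0$.

So $[0,1]$ splits into $O(1)$ intervals on which $p$ is monotone. On each of them, $\int|p'|/(|p|+\epsilon^2)\le C\log B$. Add the bounds for the real and imaginary parts. ∎

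A binomial $b$ with $\|b\|=1$ satisfies $|b|\ge c\|u_n-u_{n'}-\phi\|_{\mathbb T}$ for some $\phi$. If it is supported in $T$, it follows that

$$\int_{G(T)}1/[b]\le C\log B.\tag{2}$$

**Lemma IV.2.** *With probability at least $1-NB^{-M}$, the following holds for every $T$ and every test function $\Phi$ on $T$:*

$$\int_{G(T)}\Phi\le(\log B)^4\quad\Longrightarrow\quad\langle\Phi\rangle\le d(T)+\tau.\tag{3}$$

*Proof:* The function $\log\Phi$ is $O(\log B)$. It is $C\epsilon^{-2}$-Lipschitz both in $\mathbf u$ and in its $O(1)$ coefficients. Hence there are $B^C$ test functions that approximate all the others uniformly within a factor of two.

Each $\Phi$ is also $B^C$-Lipschitz. For large $C_1$, its Fejér mean of degree $H$ therefore approximates it uniformly within $1$. Since $\Phi$ is invariant under a common shift of all coordinates, the frequencies $\mathbf r$ of this mean satisfy $\sum r_n=0$. Such a character is trivial on the curve $u_n=nx$ exactly when $\mathbf r$ is a relation, and this holds exactly when it is trivial on $G(T)$. Thus

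$$\int_0^1\Phi(x)\,dx\le\int_{G(T)}\Phi+2.$$

Translating $T$ does not change $\Phi(x)$, so assume $\min T=0$. There are at most $(2H+1)^{L^2}$ possible spaces $V(T)$ for each size of $T$. Suppose $d(T)=d$. The vector listing $T$ lies in the $d$-dimensional subspace of $V(T)$ with first coordinate zero, so it is determined by $d$ of its coordinates. Consequently,

$$\#\{T:\min T=0,\ d(T)=d\}\le B^CN^d.\tag{4}$$

Apply Markov's inequality to $\prod_m\Phi(x_m)$ for each approximating function whose integral is at most $2(\log B)^4$. The probability that (3) fails is at most

$$\sum_{d=1}^{L-1}B^CN^d\Big(\frac{4(\log B)^4+4}{B^{d+\tau}}\Big)^M\le B^{C-C_0/2}\sum_{d=1}^{L-1}(NB^{-M})^d .$$

This is at most $NB^{-M}$ when $C_0$ is large. ∎

Call an array *typical* if it satisfies (3).

### B. Polynomials that are nearly as small as possible

Throughout this subsection the array is typical.

**Lemma IV.3.** *A linear form $f$ with $k\le L$ terms and $\|f\|=1$ satisfies $\nu(f)\le k-1+O(\tau)$.*

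*Proof:* This is clear for $k=1$. Otherwise let $T$ be the support and $d=d(T)$. The $d+1$ basis functions of $V(T)$ given by fact 3 sum to $1$, and each vanishes at $d$ points. For one of them, $g=\partial_\ell f$ therefore has at most $k-d$ terms and norm at least $1/L$. Lemma IV.1 and (3), applied to $[g]/[f]$, give

$$\nu(f)\le\nu(g)+d+\tau.\tag{5}$$

Induction on $k$ finishes the proof. ∎

Call $f$ *extremal* if it has $k\ge2$ terms, $\|f\|=1$ and $\nu(f)\ge k-1-O(\tau)$. In the next lemma, the implied constants in the conclusions depend on the one in this hypothesis. The induction has depth at most $L$, so all of them remain functions of $K$.

For a support $T$ of diameter $D$, put $\lambda_n=(n-\min T)/D$ and $\partial_T=\partial_\lambda$.

**Lemma IV.4.** *Let $f$ be extremal, with support $T$ of size $k\le L$. Then:*

*(a) $d(T)=1$;*

*(b) some binomial $b$ supported in $T$ has $\|b\|=1$ and $\nu(b)\ge1-O(\tau)$;*

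*(c) $\max_{0\le r<k}|\partial_T^rf|\ge B^{-O(\tau)}$ at every point of the torus.*

*Proof:* We use induction on $k$. For $k=2$, take $b=f$, and note that $|f|+2|\partial_Tf|\ge1$.

Let $k\ge3$. Take $d$ and $g$ as in (5), and put $j=k-d$. By Lemma IV.3, $g$ has exactly $j$ terms. Call its support $T'$. If $j\ge2$, then $g$ is extremal after rescaling. In that case $d(T')=1$, and (b) holds with a binomial $b$ supported in $T'$.

*Case $d=1$.* Only (c) remains to be proved. The two basis functions are $\lambda$ and $1-\lambda$, so $g$ equals $\partial_Tf$ or $f-\partial_Tf$. Let $D'$ be the diameter of $T'$, and write

$$\eta=\max\{D'/D,\,1/B\}=B^{-\alpha},\qquad0\le\alpha\le1.$$

Along a segment in direction $\lambda$ or $1-\lambda$, the value of $|b|$ changes by at most $2\pi\eta$. So Lemma IV.1, (2) and (3) apply to $[g]/\big([f]([b]+\eta)\big)$ and give

$$\nu(f)-\nu(g)-\big\langle[b]+\eta\big\rangle\le1+\tau.$$

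Lemma IV.3 shows that $\nu(f)-\nu(g)\ge1-O(\tau)$. Since $B^{-L}\le[b]\le2$, we also have $[b]+\eta\le3[b]^{\alpha/L}$. Hence $\alpha\,\nu(b)/L\le O(\tau)$, which means $D/D'\le B^{O(\tau)}$.

Now $\partial_{T'}=(D/D')(\partial_T-\lambda_{\min T'})$. Each $\partial_{T'}^rg$ with $r<k-1$ is therefore a combination of $f,\dots,\partial_T^{k-1}f$ with coefficients at most $B^{O(\tau)}$. So (c) for $g$ implies (c) for $f$.

*Case $d\ge2$.* We derive a contradiction in three steps.

*Step 1: a decomposition.* We claim that

$$f=A+\sum_{i=1}^{d-1}a_ie(u_{v_i}),\tag{6}$$

where the indicator of each $v_i$ belongs to $V(T)$. Here $A$ has $j+1$ terms, norm at least $1/L$, and a support $T_A$ with $d(T_A)=1$.

If $j=1$, then $V(T)=\mathbb R^T$. Let $A$ consist of the two largest terms of $f$, and put $b=A/\|A\|$.

If $j\ge2$, the functions in $V(T)$ that vanish on $T'$ form a space of dimension $d-1$. Choose $\ell_i,v_i$ for this space by fact 3. Put $\ell_0=1-\sum\ell_i$ and $A=\partial_{\ell_0}f$. Since $\ell_0=1$ on $T'$, we have $\|A\|\ge\|g\|\ge1/L$, and $|b|$ is constant in direction $\ell_0$. Applying (3) to $[A]/([f][b])$ gives

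$$\nu(A)\ge\nu(f)+\nu(b)-d-\tau\ge j-O(\tau).$$

The support of $A$ omits every $v_i$, so it has at most $j+1<k$ points. By Lemma IV.3 it has exactly $j+1$, and $A$ is extremal after rescaling. By induction, $d(T_A)=1$. Each $\ell_i$ is therefore affine on $T_A$. It vanishes on $T'$, hence on all of $T_A$, and so it is the indicator of $v_i$. This proves (6).

*Step 2: a quadratic form that is very small on the array.* Order the terms so that $|a_1|\ge|a_i|$ for all $i$. Write $\partial_i$ for the derivative in the direction of the indicator of $v_i$. Put

$$w=[A]+|a_1|,\qquad \beta=d-\nu(f)-\langle w\rangle.$$

Then $w/[f]\le C(1+[\partial_1f]/[f])$. Let $\Psi$ be any of the test functions used below. Each is independent of $u_{v_1}$ and has integral at most $C(\log B)^2$. Lemma IV.1 and (3), applied to $w\Psi/[f]$, give

$$\langle\Psi\rangle\le\beta+\tau.\tag{7}$$

Since $f$ is extremal and $w\ge[A]$,

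$$\nu(A)\ge-\langle w\rangle\ge j-1+\beta-O(\tau).\tag{8}$$

Lemma IV.3 for $A$ now gives $\beta\le1+O(\tau)$. It also follows that

$$\nu(b)\ge\beta-O(\tau).\tag{9}$$

Indeed, for $j=1$ this is (8), and for $j\ge2$ we have $\nu(b)\ge1-O(\tau)$.

Consider the quadratic form

$$h=|f-a_1e(u_{v_1})|^2-|a_1|^2,$$

which is independent of $u_{v_1}$. Factoring the difference of squares gives $[h]\le C[f]w$. By (8) and $d\ge2$,

$$\nu(h)\ge2j+\beta-O(\tau).\tag{10}$$

*Step 3: the form $h$ cannot be that small.* Apply the operators $1-\partial_i$ and $1+\partial_i$ to $h$, one at a time, for $i=2,\dots,d-1$. They remove all terms that depend on the variables $u_{v_i}$, leaving

$$h_0=|A|^2+\sum_{i\ge2}|a_i|^2-|a_1|^2.$$

For a single operation $h'\mapsto h''$, Lemma IV.1 and (2) allow us to use $\Psi=[h'']/([h'][b])$ in (7). By (9), $\nu(h')\le\nu(h'')+O(\tau)$. Thus $\nu(h)\le\nu(h_0)+O(\tau)$.

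Write $\partial=\partial_{T_A}$. We claim that, at every point,

$$\max_{0\le r\le2j}|\partial^rh_0|\ge B^{-O(\tau)}.\tag{11}$$

If $j=1$, both coefficients $a,a'$ of $A$ have modulus at least $1/(2L^2)$. Otherwise $|f|\ge1/(2L)$ everywhere, and $f$ would not be extremal. The identity $|\partial h_0|^2+|\partial^2h_0|^2=4|aa'|^2$ then proves (11).

If $j\ge2$, using $\Psi=1/[b]$ in (7) gives $\beta\ge1-O(\tau)$. Then (8) gives $|a_1|\le1/B$, so $h_0=|A|^2+O(B^{-2})$. By (c) for $A$, there is a number $\eta_j=B^{-O(\tau)}\le1$ with $\max_{r\le j}|\partial^rA|\ge\eta_j$ everywhere. Define $\eta_{r-1}=\eta_r^2/(2\cdot4^j)$.

At a given point, take the least $r$ with $|\partial^rA|\ge\eta_r$. All derivatives of $A$ have modulus at most $1$, so Leibniz's rule gives

$$\big|\partial^{2r}|A|^2\big|\ge|\partial^rA|^2-4^r\max_{s<r}|\partial^sA|\ge\eta_r^2/2,$$

where an empty maximum is zero. This proves (11).

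Finally, put $\Lambda=1+\sum_{r<2j}[\partial^{r+1}h_0]/[\partial^rh_0]$. By fact 2 and Lemma IV.1, its integral over $G(T)$ is at most $C\log B$. So (7) gives $\langle\Lambda\rangle\le\beta+\tau$. By (11), $[h_0]\ge B^{-O(\tau)}\Lambda^{-2j}$, and therefore

$$\nu(h)\le2j\beta+O(\tau).$$

Together with (10), this gives $(2j-1)\beta\ge2j-O(\tau)$, contradicting $\beta\le1+O(\tau)$. ∎

### C. The exact bound

A support $T$ with at least two points can be written uniquely as $T=\min T+qU$, where $q\ge1$ and $U$ is a set of nonnegative integers with greatest common divisor $1$. We call $Q=\max U$ its *height*.

**Theorem IV.1.** *For every $K$ there is $M_0(K)$ such that, for $M\ge M_0(K)$, $N\ge2K$ and $t>0$, the random array satisfies*

$$\mathrm P(\mu\le t)\le C_MNt^\kappa.\tag{12}$$

*Moreover, for $Q_0\ge1$, the probability that some $t$-small polynomial has fewer than $L$ terms or has height at least $Q_0$ is at most*

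$$C_MNt^\kappa\big(Q_0^{-1}+t^{1/(L-1)}\big).\tag{13}$$

*Proof:* The bound (12) is trivial for $t>1$. For $t\le1$ it follows from (13) with $Q_0=1$. The bound (13) equals $C_M(NB^{-(M-1)}/Q_0+NB^{-M})$. It is trivial if $B<B_0$ or $B^M<N$, so our standing assumptions may be used. By Lemma IV.2, we may also assume that the array is typical.

Let $f=\sum c_ne(nx)$ be $t$-small, with support $T$ translated so that $\min T=0$. Then $\nu(f)\ge L-1-\tau$. So $f$ has exactly $L$ terms and is extremal. Write $\partial=\partial_T$.

*Step 1: most antennas are near a zero of order $L-1$.* Put

$$\Lambda=1+\sum_{r<L-1}[\partial^{r+1}f]/[\partial^rf].$$

Lemma IV.4(a) and (3) give $\langle\Lambda\rangle\le1+\tau$. Lemma IV.4(c) and $[f](x_m)\le2t$ give $\Lambda(x_m)\ge B^{1-O(\tau)}$ for every $m$.

Put $\gamma=1/(8L)$. It follows that $\Lambda(x_m)\le B^{1+O(\tau)}$ for all but at most $\gamma M$ antennas. Call these antennas *central*. At a central antenna,

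$$|\partial^rf|\le B^{r-(L-1)+O(\tau)}\quad(r<L-1),\qquad|\partial^{L-1}f|\ge B^{-O(\tau)}.\tag{14}$$

The second inequality follows from the first and Lemma IV.4(c). Applying $\prod_{n'\ne n}(\partial-\lambda_{n'})$ to $f$ gives, at a central antenna,

$$c_ne(nx_m)\prod_{n'\ne n}(\lambda_n-\lambda_{n'})=\partial^{L-1}f(x_m)\big(1+O(B^{-1+O(\tau)})\big).\tag{15}$$

Divide (15) by the same identity for $n=0$, and compare two central antennas. This gives

$$\|n(x_m-x_{m'})\|_{\mathbb T}\le\delta_0\quad(n\in T),\tag{16}$$

where $\delta_0=B^{-1+C\tau}$ does not depend on $f$.

*Step 2: large heights are unlikely.* Suppose $Q>B^{1/2}$. The numbers $Q/\gcd(u,Q)$, for $u\in U$, have least common multiple $Q$. So one of them is at least $Q^{1/L}$. By Lemma III.2, the differences allowed by (16) form a set of measure at most

$$8\delta_0^2+2\delta_0B^{-1/(2L)}\le B^{-1-1/(3L)}.$$

Use (4) with $d=1$, and sum over the possible sets of central antennas. The probability of this case is at most

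$$C_MB^CN\,B^{-(1+1/(3L))((1-\gamma)M-1)}\le C_MNB^{-M}.$$

The last inequality holds for large $M$, because $(1+\frac1{3L})(1-\gamma)\ge1+\frac1{6L}$. From now on, $Q\le B^{1/2}$.

*Step 3: the central antennas lie in short arcs.* Relabel so that antenna $1$ is central. Let $v_m\in[-\frac12,\frac12)$ equal $q(x_m-x_1)$ modulo one, and put

$$\varphi(v)=f(x_1+v/q)=\sum_{u\in U}c'_ue(uv),\qquad\xi_r=\sum_{u\in U}c'_uu^r=Q^r\partial^rf(x_1).$$

For a central antenna, (16) puts $v_m$ within $\delta_0/Q$ of some $k/Q$. It also gives $\|uk/Q\|_{\mathbb T}\le2\delta_0<1/Q$ for all $u\in U$. Hence $Q$ divides $k$, and $|v_m|\le\delta_0/Q$.

The Taylor polynomial $p(v)=\sum_{r<L}\xi_r(2\pi iv)^r/r!$ of $\varphi$ therefore satisfies, at central antennas,

$$|p(v_m)|\le t+C\delta_0^L\le2t.$$

Use (15) for a coefficient of modulus at least $1/L$. Since $\prod_{u'\ne u}|u-u'|\ge Q/2$, it gives $|\xi_{L-1}|\ge cQ$. So the complex zeros $\zeta_1,\dots,\zeta_{L-1}$ of $p$ satisfy

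$$\prod_i|v_m-\zeta_i|\le CB^{-(L-1)}/Q\tag{17}$$

at central antennas. Define

$$\Delta=\max\{1/B,|\zeta_1|,\dots,|\zeta_{L-1}|\},\qquad Y=QB\Delta\ge Q.$$

By (14), $|\zeta_i|\le B^{-1+O(\tau)}/Q$. Hence $Q\Delta\le B^{-1/2}$.

We claim that every central $v_m$ lies within $CY^{-1/L}/B$ of a zero of $p$. Since $v_1=0$, (17) gives a zero of modulus at most $C_2/B$, for some constant $C_2\ge1$. If $\Delta\le2C_2/B$, then $Y\le CQ$, and the claim follows directly from (17).

Otherwise two zeros are at least $\Delta/2$ apart. One factor in (17) is then at least $\Delta/4$, and the other $L-2$ factors have product at most $CB^{-(L-2)}/Y$. The claim follows again.

*Step 4: all antennas lie in a small set that does not depend on the coefficients.* Define

$$\psi_s(v)=\sum_{u\in U}\frac{u^se(uv)}{\prod_{u'\ne u}(u-u')},\qquad\prod_{u\in U}(X-u)=\sum_{i=0}^L\pi_iX^i.$$

Lagrange interpolation expresses the $c'_u$ in terms of the $\xi_r$, and gives

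$$\varphi=\sum_{s=0}^{L-1}\alpha_s\psi_s,\qquad\alpha_s=\sum_{r=0}^{L-1-s}\pi_{r+s+1}\xi_r.$$

Vieta's formulas give $|\pi_i|\le CQ^{L-i}$ and $|\xi_r|\le C|\xi_{L-1}|\Delta^{L-1-r}$. Since $Q\Delta\le B^{-1/2}$,

$$|\alpha_0|\ge\tfrac12|\xi_{L-1}|,\qquad|\alpha_s|\le C|\xi_{L-1}|\Delta^s.$$

The function $\psi_0$ is a polynomial of degree $Q$ in $e(v)$. Suppose $e(v)$ is at distance at least $\delta=C_3Q\Delta\le1$ from all its zeros, where $C_3$ is a large constant. Differentiating the factorized polynomial gives

$$|\psi_s(v)|\le C(Q/\delta)^s|\psi_0(v)|\qquad(s<L).$$

For large $C_3$, it follows that $|\varphi(v)|\ge\frac14|\xi_{L-1}||\psi_0(v)|$.

On the other hand, applying $\prod_{u'\ne u}\big(\frac1{2\pi i}\frac d{dv}-u'\big)$ to $\psi_0$ gives $e(uv)$. Thus $1\le C(Q/\delta)^{L-1}|\psi_0(v)|$. Combining these bounds,

$$|\varphi(v)|\ge c(C_3\Delta)^{L-1}>t.$$

So every $e(v_m)$ lies within $C_3Y/B$ of a zero of $\psi_0$. Let $Y_0$ be the power of two with $Y_0\le Y<2Y_0$. All the $v_m$ then lie in a set $E(U,Y_0)$ that depends only on $U$ and $Y_0$ and has measure at most $CY_0^2/B$.

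*Step 5: counting.* Group the central antennas according to the nearest zero of $p$. Choose one representative from each nonempty group, with antenna $1$ representing its own group. The labelling, groups and representatives can be chosen in at most $C_M$ ways.

Fix these choices, together with $q$, $U$ and $Y_0$. The variables $v_2,\dots,v_M$ are independent and uniform. At least $(1-\gamma)M-L$ of them must lie within $CY_0^{-1/L}/B$ of their representative. The others, at most $\gamma M+L$ in number, must lie in $E(U,Y_0)$. This has probability at most

$$C_MB^{-(M-1)}\,Y_0^{\,2(\gamma M+L)-((1-\gamma)M-L)/L}\le C_MB^{-(M-1)}\,Y_0^{\,2L+1-M/(2L)}.$$

There are at most $N$ choices of $q$ and at most $(2Y_0)^L$ choices of $U$. For $M\ge2L(3L+2)$, the total for a given $Y_0$ is at most $C_MNB^{-(M-1)}/Y_0$. Summing over powers of two $Y_0>Q_0/2$ proves (13). ∎

Theorems III.2 and IV.1 together prove (1). The bound (13) describes the confusable scenes. Take $t$ to be any fixed multiple of $N^{-1/\kappa}$. With probability tending to one as $N\to\infty$ and then $Q_0\to\infty$, every $t$-small polynomial is supported on a translate and dilate of a $2K$-point subset of $\{0,\dots,Q_0\}$.

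**Theorem IV.2.** *Fix $K$ and $M\ge M_0(K)$, and use the random array.*

*(a) For $N\ge2K$ and $\rho\ge1$,*

$$c_MN^2\min\{1,N\rho^{-\kappa/2}\}\le\inf_{\hat{\mathbf s}}\mathbb ER\le C_MN^2\min\{1,N\rho^{-\kappa/2}\}.$$

*(b) Let $\rho$ depend on $N$. Some estimator has $R\to0$ in probability if and only if $\rho/(N^{2/\kappa}\log N)\to\infty$.*

*The ML estimator attains the upper bound in (a) and the convergence in (b).*

*Proof:* Any vector $\boldsymbol\theta'$ carried by a wrong support of size $K$ satisfies $\|\mathcal F(\boldsymbol\theta-\boldsymbol\theta')\|\ge\theta_{\min}\mu$. As in [1], [2], the triangle inequality shows that ML is correct whenever $\|\mathbf z\|<\theta_{\min}\mu/2$. Hence

$$R\le KN^2\,\mathrm P_{\mathbf z}\big(\|\mathbf z\|\ge\theta_{\min}\mu/2\big).\tag{18}$$

Average over the array and apply (12) with $t=2\|\mathbf z\|/\theta_{\min}$. Since $\mathbb E\|\mathbf z\|^\kappa\le C_M\sigma^\kappa$, this gives the upper bound in (a). The lower bound is Theorem III.2 with $t=\rho^{-1/2}$.

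For (b), a Chernoff bound in (18) gives $R\le KN^22^Me^{-\rho\mu^2/8}$. If $\rho/(N^{2/\kappa}\log N)\to\infty$, then (12) shows that $\rho\mu^2>24\log N$ with probability tending to one. On that event $R\le K2^M/N$.

Conversely, suppose the ratio is bounded along a subsequence. Apply Theorem III.2 with $t=\min\{1,\sqrt{\log N/\rho}\}$. Along that subsequence, every estimator has $R\ge cN$ with probability bounded away from zero. ∎

The table collects the conditions for fixed $K$ and $M\ge M_0(K)$. Here $a\gg b$ means $a/b\to\infty$.

| Requirement | Necessary condition | Sufficient condition |
|---|---|---|
| Best array, $R\to0$ | $\rho\gg N^{\frac{4K-2}{M-1}}$ | $\rho\gg N^{\frac{4K-2}{M-1}}\log N$ |
| Random array, $R\to0$ in probability | $\rho\gg N^{\frac{4K-2}{M-1}}\log N$ | the same |
| Random array, $\mathbb ER\to0$ | $\rho\gg N^{\frac{12K-6}{M-1}}$ | the same |

For comparison, replace $\mathcal F$ by a matrix of independent standard complex Gaussian entries. The squared distance from one column to the span of $L-1$ others has a Gamma law with shape $M-L+1$. A union bound gives $\mathrm P(\mu\le t)\le C_MN^Lt^{2(M-L+1)}$, so $\rho\gg N^{2K/(M-2K+1)}\log N$ suffices. For $K\ge2$ and large $M$, every linear array needs a strictly larger power of $N$ than this.

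## V. Conclusion

For one snapshot of $K$ on-grid sources and a fixed number $M\ge M_0(K)$ of antennas, we have found the law of the minimum distance of the random linear array and the order of its averaged worst-case $\ell_2$ support error. Random placement attains the best power of $N$ available to any linear array. Requiring reliability on average over the array triples the exponent of the required SNR, because rare arrays confuse scenes that are a distance of order $N$ apart.

The threshold $M_0(K)$ could be computed from the proof, but it is large. We do not know the least $M$ for which (1) holds. The constants also depend on $M$, so the results do not cover a number of antennas or sources that grows with $N$.

## References

[1] Z. Weng and X. Wang, "Support recovery in compressive sensing for estimation of direction-of-arrival," 2011.

[2] A. Hormati, A. Karbasi, S. Mohajer, and M. Vetterli, "An estimation theoretic approach for sparsity pattern recovery in the noisy setting," arXiv:0911.4880, 2009.

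[3] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[4] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[5] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[6] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[7] D. Batenkov, L. Demanet, G. Goldman, and Y. Yomdin, "Conditioning of partial nonuniform Fourier matrices with clustered nodes," arXiv:1809.00658, 2018.

[8] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184, 2012.

[9] F. L. Nazarov, "Local estimates of exponential polynomials and their applications to inequalities of uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

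[10] B. Green, "Counting sets with small sumset, and the clique number of random Cayley graphs," *Combinatorica*, vol. 25, 2005.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[12] W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics 785, Springer, 1980.
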